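\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\fraks}{\mathfrak{s}}
\newcommand{\smax}{\mathbf{sm}}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{A Short Proof of Root-$n$ Inference on Optimal Policy Values\\ via Softmax Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
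When several treatments are tied with positive probability, the value of an optimal treatment policy is in general a non-differentiable functional of the data distribution. Whitehouse, Chen, Austern and Syrgkanis showed that a de-biased, softmax-smoothed estimator is nonetheless asymptotically linear, both for this value and for the expected maximum of general affine scores. Their proof expands a smoothed functional to second order and then applies a central limit theorem for scores that change with the sample size. In this paper, we give a short, elementary proof of their theorem. A pointwise inequality shows that the softmax of the estimated scores is close to their plain average over the truly optimal actions. This reduces the problem to doubly robust evaluation of one fixed policy. The argument needs no Hessian bound, no differentiation under the expectation, and only the ordinary central limit theorem. It also gives a finite-sample bound on the remainder and works under weaker hypotheses.
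\end{abstract}

\section{Introduction}

A decision maker who is considering personalized treatment will want to know how well the best treatment rule would do. Suppose each unit has covariates $X$, receives a treatment $A \in [N] := \{1, \dots, N\}$, and yields an outcome $Y$. With $Q^\ast(a, x) := \E[Y \mid A = a, X = x]$, and under the usual causal assumptions, the best attainable mean outcome is
\begin{equation}
\label{eq:value}
V^\ast = \E\Big[\max_{k \in [N]} Q^\ast(k, X)\Big].
\end{equation}
The maximum has a kink wherever two treatments tie. If ties have positive probability, regular estimators of $V^\ast$ generally do not exist \cite{hirano, luedtke}.

Whitehouse, Chen, Austern and Syrgkanis \cite{wcas} replace the maximum by the softmax
\[
\smax^\beta(u) := \frac{\sum_{k = 1}^N u_k e^{\beta u_k}}{\sum_{k = 1}^N e^{\beta u_k}}, \qquad u \in \R^N,
\]
add a de-biasing term, and let $\beta$ grow with the sample size. Their main theorem says that the resulting estimator is asymptotically linear around $V^\ast$, whatever the probability of ties. It appears as Theorem 3.3 of \cite{wcas} for policy values and as Theorem 4.2 for general maxima of affine scores. The limiting influence function is a familiar one, that of the policy which picks uniformly among the optimal actions. This suggests looking for a proof that compares the estimator with that policy from the start.

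\subsection{Our Contributions and Overview}

We give such a proof. It is contained in full in Appendices~\ref{app:softmax}--\ref{app:irregular}.
\begin{itemize}
\item In Section~\ref{sec:static}, we recover the theorem on optimal policy values, with the same estimator, rate conditions and conclusion (Theorem~\ref{thm:static}).
\begin{informal}
Suppose each action is sub-optimal by an amount in $(0, t]$ with probability $O(t^\delta)$. Let $\beta_n = \omega\big(n^{\frac{1}{2(1 + \delta)}}\big)$, and suppose $Q^\ast$ is estimated on independent data at the $L^2$ rate $o_\P(n^{-1/4}\beta_n^{-1/2})$. Under the usual conditions on the de-biasing weights, the smoothed estimator equals a sample mean of a fixed function with expectation $V^\ast$, up to an error $o_\P(n^{-1/2})$.
\end{informal}
\item In Section~\ref{sec:irregular}, we recover the general theorem (Theorem~\ref{thm:irregular}) from a finite-sample bound (Proposition~\ref{prop:finite}). In both settings, the sub-optimality gaps need not have a density, and the outcomes, regressions and regression estimates need not be bounded.
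\end{itemize}

One observation drives the proof. Let $u$ be the vector of true scores and $v$ an estimate of it. Center $v$ at its average $m$ over the coordinates where $u$ is largest, and put $z_k := \beta(v_k - m)$. Then
\[
\beta\big\{\smax^\beta(v) - m\big\} = \frac{\sum_k z_k e^{z_k}}{\sum_k e^{z_k}}.
\]
The $z_k$ of the optimal coordinates sum to zero, so their contribution is quadratic in $v - u$. The other coordinates are exponentially damped unless they are nearly optimal or $v - u$ is large. Under the assumed rates, $\smax^\beta(v) - m$ is therefore $o_\P(n^{-1/2})$ in $L^1$, and Markov's inequality lets us replace the softmax by $m$ inside the estimator. Since $m$ is linear in $v$, with weights that do not depend on $n$, only the standard doubly robust calculation remains. Table~\ref{tbl:compare} shows what this saves.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
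\toprule
Ingredient of the proof in \cite{wcas} & In this paper \\
\midrule
Uniform gradient, Lipschitz and Hessian bounds for the softmax, and two limits (their Lemma A.1) & Two elementary inequalities, with no second derivatives (Lemma~\ref{lem:softmax}) \\[3pt]
Bias of the smoothed target, by truncation (their Lemma 2.1) & One integral (Lemma~\ref{lem:margin}) \\[3pt]
Neyman orthogonality of the smoothed score and its second Gateaux derivatives (their Proposition 4.1 and Appendix C) & Not needed: the remaining error is bilinear, and its mean is computed exactly \\[3pt]
A central limit theorem for smoothed scores, by uniform integrability (their Theorem E.2) & Not needed: the comparison score does not depend on $n$ \\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}
\label{tbl:compare}
\end{table}

\subsection{Related Work}

\paragraph{Softmax Smoothing:} The estimator, the limit theorems and their rate conditions are due to Whitehouse et al.\ \cite{wcas}, building on Chen, Austern and Syrgkanis \cite{cas}. Theirs is the only earlier proof of these theorems that we know. We borrow three things from them: the reading of the influence function as uniform tie-breaking, the bound $e^{-\beta \Delta}$ on the softmax weight of an action with gap $\Delta$, and the idea of integrating that bound against the law of the gaps. Our Lemma~\ref{lem:margin} is a variant of their bias calculation, and the second part of Lemma~\ref{lem:softmax} quantifies their limit for the softmax gradient. Our contribution is the first part of Lemma~\ref{lem:softmax} and the reduction it permits.

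Softmax smoothing has since been used for Markov decision processes with finitely many states. Lu et al.\ \cite{lu} construct an orthogonal score for a smoothed Bellman equation and show that its influence function converges to that of the uniform optimal policy. Wei \cite{wei} evaluates a fitted softmax policy and compares it with the softmax policy of the true action values. These results concern other estimators, in a setting where the positive gaps of any fixed law are bounded away from zero.

\paragraph{Inference on Optimal Policy Values:} When the optimal action is unique, reducing the problem to the evaluation of a known optimal policy is a standard strategy; see van der Laan and Luedtke \cite{vdl}. We carry it out for the softmax estimator in the presence of ties. Luedtke and van der Laan \cite{luedtke} and Shi, Lu and Song \cite{shi} handle ties by online estimation and by subagging, respectively. The margin condition we use appears in their work and goes back to Mammen and Tsybakov \cite{mammen}.

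\paragraph{Doubly Robust Estimation:} Once the softmax is removed, we use the product formula for the bias of a doubly robust estimator and the usual variance bound under sample splitting \cite{robins, dml, autodml}. These are well known, and we include their short proofs.

\subsection{Notation}

We write $\P_n f := n^{-1}\sum_{i = 1}^n f(Z_i)$, and $\E_Z$ for expectation over the observations with the nuisance estimates held fixed. For vectors, $\|\cdot\|_p$ is the $\ell_p$ norm. For functions, $\|f\|_{L^2} := (\E_Z\|f(Z)\|_2^2)^{1/2}$. The relation $x_n = \omega(y_n)$ means $x_n/y_n \to \infty$.

\section{Problem Formulation and Preliminaries}
\label{sec:back}

We first recall the setting of \cite{wcas}. We then state the two lemmas on which the proof rests.

\subsection{Assumptions and Identification}

\begin{assumption}
\label{ass:static}
The observation $Z = (X, A, Y)$ has $\E Y^2 < \infty$ and satisfies the following.
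\begin{enumerate}
\item (Consistency) $Y = Y(A)$ for potential outcomes $Y(1), \dots, Y(N)$.
\item (Conditional Ignorability) Each $Y(k)$ is independent of $A$ given $X$.
\item (Strong Positivity) For some $\eta > 0$, $p^\ast(k \mid x) := \P(A = k \mid X = x) \geq \eta$ for all $k$ and $x$.
\end{enumerate}
\end{assumption}

The first two conditions serve only to identify the optimal value $\max_\pi \E[Y(\pi(X))]$ with the functional in Equation~\eqref{eq:value}, which we take as our target. We abbreviate $Q(X) := (Q(1, X), \dots, Q(N, X))$.

\subsection{Margin Assumption and Smoothing}
\label{sec:back:smooth}

For $u \in \R^N$, define the gaps, the optimal set and the uniform weights on that set by
\[
\Delta_k(u) := \max_\ell u_\ell - u_k, \qquad S(u) := \{k : \Delta_k(u) = 0\}, \qquad \fraks_k(u) := \frac{\one\{k \in S(u)\}}{|S(u)|}.
\]
Thus $\fraks(u)^\top v$ is the average of $v$ over $S(u)$, and $\fraks(u)^\top u = \max_k u_k$.

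\begin{assumption}
\label{ass:margin}
A random vector $u \in \R^N$ satisfies the margin assumption with constants $K, \delta > 0$ if $\P(0 < \Delta_k(u) \leq t) \leq K t^\delta$ for all $k \in [N]$ and $t > 0$.
\end{assumption}

Exact ties are unrestricted. In \cite{wcas}, each gap is assumed to have a density at most $Ht^{\delta - 1}$ on an interval $(0, c)$. That implies Assumption~\ref{ass:margin} with the same $\delta$ and $K = \max\{H/\delta, c^{-\delta}\}$: integrate the density when $t < c$, and bound the probability by one when $t \geq c$.

All the effects of near ties pass through a single quantity,
\[
\kappa_\beta(u) := \sum_{k \notin S(u)} \big(1 + \beta\Delta_k(u)\big)e^{-\beta\Delta_k(u)} \in [0, N],
\]
which roughly counts the sub-optimal coordinates lying within $1/\beta$ of the maximum. The de-biasing weights of \cite{wcas} are defined through the softmax gradient, which by the quotient rule is
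\begin{equation}
\label{eq:grad}
\partial_k \smax^\beta(u) = w_k\big[1 + \beta\{u_k - \smax^\beta(u)\}\big], \qquad w_k := \frac{e^{\beta u_k}}{\sum_j e^{\beta u_j}}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:softmax}.

\begin{lemma}
\label{lem:softmax}
For all $u, v \in \R^N$ and $\beta > 0$,
\begin{align}
\big|\smax^\beta(v) - \fraks(u)^\top v\big| &\leq 8N\beta\|v - u\|_\infty^2 + 3\kappa_\beta(u)/\beta, \label{eq:key}\\
\big\|\nabla\smax^\beta(u) - \fraks(u)\big\|_1 &\leq 2\kappa_\beta(u). \label{eq:weights}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:margin}
If $u$ satisfies Assumption~\ref{ass:margin}, then $\E[\kappa_\beta(u)] \leq NK\,\Gamma(2 + \delta)\,\beta^{-\delta}$ for all $\beta > 0$.
\end{lemma}

To see what Equation~\eqref{eq:key} says at a tie, take $u = (0, 0)$ and $v = (t, -t)$, so that $\fraks(u)^\top v = 0$. The maximum of $v$ is $|t|$, an error of first order. The softmax is $t\tanh(\beta t) \leq \beta t^2$, an error of second order.

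\section{Inference on the Value of the Optimal Treatment Policy}
\label{sec:static}

The estimator of \cite{wcas} averages the score
\[
\Psi^\beta(Z; Q, \alpha) := \smax^\beta(Q(X)) + \sum_{k = 1}^N \alpha_k(A, X)\{Y - Q(A, X)\}
\]
at estimates of $Q^\ast$ and of the weights $\alpha^\beta = (\alpha_1^\beta, \dots, \alpha_N^\beta)$, where
\[
\alpha_k^\beta(a, x) := \partial_k\smax^\beta(Q^\ast(x))\,\frac{\one\{a = k\}}{p^\ast(k \mid x)}.
\]

\begin{theorem}
\label{thm:static}
Let $Z_1, \dots, Z_n$ be i.i.d.\ and satisfy Assumption~\ref{ass:static}, and let $(\wh Q_n, \wh\alpha_n)$ be square-integrable estimates independent of them. Put $r_n := \|\wh Q_n - Q^\ast\|_{L^2}$ and $a_n := \|\wh\alpha_n - \alpha^{\beta_n}\|_{L^2}$. Assume the following.
\begin{enumerate}
\item (Margin) $Q^\ast(X)$ satisfies Assumption~\ref{ass:margin} with constants $K, \delta$.
\item (Growing Smoothing Parameters) $\beta_n = \omega\big(n^{\frac{1}{2(1 + \delta)}}\big)$.
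\item (Nuisance Rates) $r_n = o_\P(n^{-1/4}\beta_n^{-1/2})$, $a_n r_n = o_\P(n^{-1/2})$ and $a_n = o_\P(1)$.
\item (Boundedness) For a constant $G$, $\|\wh\alpha_n(A, X)\|_2 \leq G$ and $\Var(Y \mid A, X) \leq G^2$ almost surely.
\end{enumerate}
Then $\wh V_n := \P_n\Psi^{\beta_n}(Z; \wh Q_n, \wh\alpha_n)$ satisfies
\[
\sqrt{n}(\wh V_n - V^\ast) = \frac{1}{\sqrt n}\sum_{i = 1}^n \rho_V(Z_i) + o_\P(1),
\]
where
\[
\rho_V(Z) := \max_k Q^\ast(k, X) + \sum_{k = 1}^N \fraks_k(Q^\ast(X))\frac{\one\{A = k\}}{p^\ast(k \mid X)}\{Y - Q^\ast(A, X)\} - V^\ast.
\]
In particular, $\sqrt n(\wh V_n - V^\ast) \Rightarrow \calN(0, \Sigma^\ast)$ if $\Sigma^\ast := \Var[\rho_V(Z)] > 0$.
\end{theorem}

This contains Theorem 3.3 of \cite{wcas}. That theorem has the same conclusion and the same rates. It assumes the density bound of Section~\ref{sec:back:smooth} in place of Condition 1, and a uniform bound on all of $Y$, $Q^\ast$, $\wh Q_n$, $\alpha^{\beta_n}$ and $\wh\alpha_n$ in place of Condition 4. Appendix~\ref{app:treatment} derives Theorem~\ref{thm:static} from the general result of the next section. We outline here how the rates enter.

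\begin{proof}[Proof Sketch for Theorem~\ref{thm:static}]
By Equation~\eqref{eq:key} and Lemma~\ref{lem:margin}, replacing $\smax^{\beta_n}(\wh Q_n(X))$ with $\fraks(Q^\ast(X))^\top\wh Q_n(X)$ changes $\wh V_n$ by $O_\P(\beta_n r_n^2 + \beta_n^{-1 - \delta})$. The result is the doubly robust estimator for the fixed randomized policy $x \mapsto \fraks(Q^\ast(x))$, whose value is $V^\ast$. By Equation~\eqref{eq:weights}, $\wh\alpha_n$ estimates the inverse propensity weights of this policy with error $O(a_n + \beta_n^{-\delta/2})$. The doubly robust bias is thus $O(a_n r_n + \beta_n^{-\delta/2}r_n)$. The second term is the geometric mean of $\beta_n r_n^2$ and $\beta_n^{-1 - \delta}$, so every term is $o_\P(n^{-1/2})$.
\end{proof}

\section{Softmax Smoothing for Irregular Functionals}
\label{sec:irregular}

Now let $Z$ be a general observation, $W$ a sub-vector of $Z$, and $X$ a sub-vector of $W$. For nuisance functions $g = (g_1, \dots, g_N)$ with $g_k \in L^2(P_W; \R^{d_k})$, let $\psi(X; g) := (\psi_1(X; g_1), \dots, \psi_N(X; g_N))$ be a vector of real-valued scores. The target, taken to be finite, is
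\[
V^\ast := \E\Big[\max_k \psi_k(X; g_k^\ast)\Big].
\]

\begin{assumption}
\label{ass:scores}
For each $k \in [N]$, the following hold.
\begin{enumerate}
\item $g_k^\ast(W) = \E[U_k \mid W]$ for a square-integrable function $U_k$ of $Z$.
\item $\psi_k$ is affine in $g_k$, and its linear part has a conditional Riesz representer $\zeta_k^\ast \in L^2(P_W; \R^{d_k})$. That is, for every $\nu \in L^2(P_W; \R^{d_k})$, almost surely
\begin{equation}
\label{eq:riesz}
\psi_k(X; g_k^\ast + \nu) - \psi_k(X; g_k^\ast) = \E\big[\zeta_k^\ast(W)^\top\nu(W) \mid X\big].
\end{equation}
\end{enumerate}
\end{assumption}

The Gateaux derivative of an affine map is its increment, so this is Assumption 3 of \cite{wcas} without its envelope condition. Stack the $U_k$ into one vector $U$, and do the same for $g$ and for the weights
\[
\alpha_k^\beta(W) := \partial_k\smax^\beta(\psi(X; g^\ast))\,\zeta_k^\ast(W), \qquad \alpha_k^\ast(W) := \fraks_k(\psi(X; g^\ast))\,\zeta_k^\ast(W).
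\]
The smoothed score and the limiting score are
\begin{align*}
\Psi^\beta(Z; g, \alpha) &:= \smax^\beta(\psi(X; g)) + \alpha(W)^\top\{U - g(W)\},\\
\Psi^\ast(Z) &:= \max_k\psi_k(X; g_k^\ast) + \alpha^\ast(W)^\top\{U - g^\ast(W)\}.
\end{align*}
Since $\E[U - g^\ast(W) \mid W] = 0$, we have $\E[\Psi^\ast(Z)] = V^\ast$. The next result compares the sample means of the two scores at every sample size and every level of smoothing. Proofs for this section are in Appendix~\ref{app:irregular}.

\begin{prop}
\label{prop:finite}
Let $Z_1, \dots, Z_n$ be i.i.d., let Assumption~\ref{ass:scores} hold, and let $(\wh g, \wh\alpha)$ be square-integrable estimates independent of the sample. Assume the following.
\begin{enumerate}
\item (Margin) $\psi(X; g^\ast)$ satisfies Assumption~\ref{ass:margin} with constants $K, \delta$.
\item (Score Continuity) $\|\psi_k(X; g_k) - \psi_k(X; g_k')\|_{L^2} \leq L\|g_k - g_k'\|_{L^2}$ for all $k$, $g_k$ and $g_k'$.
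\item (Boundedness) $\|\wh\alpha(W)\|_2 \leq G$ and $\E[\|U - g^\ast(W)\|_2^2 \mid W] \leq G^2$ almost surely.
\end{enumerate}
Fix $\beta > 0$ and put $r := \|\wh g - g^\ast\|_{L^2}$ and $a := \|\wh\alpha - \alpha^\beta\|_{L^2}$. Then, for a constant $C$ depending only on $N, K, \delta, L$ and $G$,
\begin{equation}
\label{eq:finite}
\sqrt n\,\E_Z\big|\P_n\Psi^\beta(Z; \wh g, \wh\alpha) - \P_n\Psi^\ast(Z)\big| \leq C\Big\{\sqrt n\big(\beta r^2 + \beta^{-1 - \delta} + ar\big) + r + a + \beta^{-\delta/2}\Big\}.
\end{equation}
\end{prop}

The three terms multiplied by $\sqrt n$ correspond to the three rates in the main theorem.

\begin{theorem}
\label{thm:irregular}
Suppose the hypotheses of Proposition~\ref{prop:finite} hold for estimates $(\wh g_n, \wh\alpha_n)$, with constants that do not depend on $n$. Put $r_n := \|\wh g_n - g^\ast\|_{L^2}$ and $a_n := \|\wh\alpha_n - \alpha^{\beta_n}\|_{L^2}$, and assume the following.
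\begin{enumerate}
\item (Growing Smoothing Parameters) $\beta_n = \omega\big(n^{\frac{1}{2(1 + \delta)}}\big)$.
\item (Nuisance Rates) For each $k \in [N]$,
\[
\|\wh g_{n, k} - g_k^\ast\|_{L^2} = o_\P(n^{-1/4}\beta_n^{-1/2}) \quad\text{and}\quad \|\wh\alpha_{n, k} - \alpha_k^{\beta_n}\|_{L^2}\,\|\wh g_{n, k} - g_k^\ast\|_{L^2} = o_\P(n^{-1/2}),
\]
and $a_n = o_\P(1)$.
\end{enumerate}
Then $\wh V_n := \P_n\Psi^{\beta_n}(Z; \wh g_n, \wh\alpha_n)$ satisfies
\[
\sqrt n(\wh V_n - V^\ast) = \frac{1}{\sqrt n}\sum_{i = 1}^n \{\Psi^\ast(Z_i) - V^\ast\} + o_\P(1).
\]
In particular, $\sqrt n(\wh V_n - V^\ast) \Rightarrow \calN(0, \Sigma^\ast)$ if $\Sigma^\ast := \Var[\Psi^\ast(Z)] \in (0, \infty)$.
\end{theorem}

As in \cite{wcas}, the product condition pairs each $\wh\alpha_{n, k}$ only with its own $\wh g_{n, k}$. To cover this, we prove Equation~\eqref{eq:finite} in a stronger form, with $ar$ replaced by
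\begin{equation}
\label{eq:product}
q := \sum_{k = 1}^N \|\wh\alpha_k - \alpha_k^\beta\|_{L^2}\,\|\wh g_k - g_k^\ast\|_{L^2} \leq ar.
\end{equation}

Theorem~\ref{thm:irregular} contains Theorem 4.2 of \cite{wcas}. Their Condition 1, the density bound, implies our margin condition by Section~\ref{sec:back:smooth}. Their Conditions 2, 3 and 4 are our conditions on the smoothing parameters, score continuity and nuisance rates. Their Condition 5 bounds $U$ and $\wh\alpha_n$, which gives our boundedness condition after enlarging $G$. It also bounds $g^\ast$, $\wh g_n$ and $\alpha^{\beta_n}$, which we do not need.

The confidence intervals of \cite[Corollaries 3.4 and 4.3]{wcas} follow from the same estimates.

\begin{corollary}
\label{cor:variance}
In the setting of Theorem~\ref{thm:static} or Theorem~\ref{thm:irregular}, suppose $\Sigma^\ast \in (0, \infty)$, and let $\wh\Sigma_n$ be the empirical variance of the $n$ fitted scores averaged in $\wh V_n$. Then $\sqrt n\,\wh\Sigma_n^{-1/2}(\wh V_n - V^\ast) \Rightarrow \calN(0, 1)$.
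\end{corollary}

\begin{rmk}
For cross-fitting with a fixed number of equal folds, apply Theorem~\ref{thm:irregular} on each fold and average the expansions. The leading terms add up to the full-sample mean of $\Psi^\ast$, so the same conclusion holds.
\end{rmk}

\section{Conclusion}

We have reproved the main theorem of \cite{wcas} by showing that its estimator is, up to $o_\P(n^{-1/2})$, a doubly robust estimator of a fixed linear functional. The non-differentiability of the maximum is handled by pointwise inequalities in $\R^N$, before any expectation is taken. We have not treated the separate results of \cite{wcas} on linear blip effects and on two-stage regimes. Equation~\eqref{eq:key} holds for arbitrary $u$ and $v$, so it may shorten those proofs as well.

\appendix

\section{Properties of the Softmax Operator}
\label{app:softmax}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Write $S$, $\fraks$ and $\kappa$ for $S(u)$, $\fraks(u)$ and $\kappa_\beta(u)$, and let $t_k := \beta\Delta_k(u) \geq 0$.

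\medskip\noindent\textbf{Proof of Equation~\eqref{eq:key}.}
Put $z_k := \beta(v_k - \fraks^\top v)$, $T := \sum_k e^{z_k}$ and $b := 2\beta\|v - u\|_\infty$. Then
\[
\beta\big\{\smax^\beta(v) - \fraks^\top v\big\} = \frac{1}{T}\sum_k z_k e^{z_k},
\]
and it suffices to bound this by $2Nb^2 + 3\kappa$ in absolute value. By construction $\sum_{k \in S} z_k = 0$, so some $z_k$ is non-negative and $T \geq 1$. Also, $\fraks^\top u = \max_k u_k$ gives
\[
|z_k + t_k| = \beta\big|(v_k - u_k) - \fraks^\top(v - u)\big| \leq b.
\]

Suppose $b \leq 1$. For $k \in S$ we have $|z_k| \leq b$, and hence $|e^{z_k} - 1| \leq 2b$. For $k \notin S$ we have $|z_k| \leq 1 + t_k$ and $z_k \leq 1 - t_k$. Therefore
\[
\Big|\sum_k z_k e^{z_k}\Big| = \Big|\sum_{k \in S} z_k(e^{z_k} - 1) + \sum_{k \notin S} z_k e^{z_k}\Big| \leq 2Nb^2 + \sum_{k \notin S}(1 + t_k)e^{1 - t_k} \leq 2Nb^2 + 3\kappa.
\]

Suppose $b > 1$. If $z_k \geq 0$, then $|z_k|e^{z_k}/T \leq z_k \leq b$. If $z_k < 0$, then $|z_k|e^{z_k}/T \leq 1 < b$. Summing over $k$ gives at most $Nb \leq Nb^2$.

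\medskip\noindent\textbf{Proof of Equation~\eqref{eq:weights}.}
With $\bar t := \sum_j w_j t_j$, Equation~\eqref{eq:grad} reads $\partial_k\smax^\beta(u) = w_k + w_k(\bar t - t_k)$. Both $w$ and $\fraks$ are probability vectors, and $w_k \leq 1/|S|$ on $S$, so $\|w - \fraks\|_1 = 2\sum_{k \notin S} w_k$. Moreover, $\sum_k w_k|\bar t - t_k| \leq 2\bar t = 2\sum_{k \notin S} w_k t_k$. Adding the two and using $w_k = e^{-t_k}/\sum_j e^{-t_j} \leq e^{-t_k}$ gives the bound $2\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Since $(1 + t)e^{-t} = \int_t^\infty xe^{-x}\,dx$, Tonelli's theorem gives
\[
\E[\kappa_\beta(u)] = \sum_{k = 1}^N\int_0^\infty xe^{-x}\,\P\big(0 < \Delta_k(u) \leq x/\beta\big)\,dx \leq NK\,\Gamma(2 + \delta)\,\beta^{-\delta}. \qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:static}}
\label{app:treatment}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
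We apply Theorem~\ref{thm:irregular} with $W = (A, X)$ and, for each $k$,
\[
U_k = Y, \qquad g_k^\ast = Q^\ast, \qquad \wh g_{n, k} = \wh Q_n, \qquad \psi_k(X; g_k) = g_k(k, X), \qquad \zeta_k^\ast(W) = \frac{\one\{A = k\}}{p^\ast(k \mid X)}.
\]
Equation~\eqref{eq:riesz} is the identity $\nu(k, X) = \E[\zeta_k^\ast(W)\nu(W) \mid X]$. Likewise $\E[\nu(k, X)^2] = \E[\zeta_k^\ast(W)\nu(W)^2] \leq \eta^{-1}\|\nu\|_{L^2}^2$, which is score continuity with $L = \eta^{-1/2}$. Taking $\nu = Q^\ast$ shows that each $Q^\ast(k, X)$ is square-integrable, so $V^\ast$ and $\Sigma^\ast$ are finite. Boundedness holds with $\sqrt N G$ in place of $G$. The remaining conditions are assumed, and $\Psi^\ast - V^\ast = \rho_V$.
\end{proof}

\section{Proofs from Section~\ref{sec:irregular}}
\label{app:irregular}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Hold $(\wh g, \wh\alpha)$ fixed, and let $\lesssim$ hide constants depending only on $N, K, \delta, L$ and $G$. Put
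\[
h := \wh g - g^\ast, \qquad u := \psi(X; g^\ast), \qquad v := \psi(X; \wh g), \qquad \fraks := \fraks(u), \qquad \kappa := \kappa_\beta(u).
\]
Score continuity gives $\|v - u\|_{L^2} \leq Lr$, and Lemma~\ref{lem:margin} gives $\E[\kappa] \lesssim \beta^{-\delta}$. Since $\max_k u_k = \fraks^\top u$, we have the identity
\begin{equation}
\label{eq:decomp}
\Psi^\beta(Z; \wh g, \wh\alpha) - \Psi^\ast(Z) = \underbrace{\smax^\beta(v) - \fraks^\top v}_{=: R} + \underbrace{\fraks^\top(v - u) - \wh\alpha^\top h + (\wh\alpha - \alpha^\ast)^\top(U - g^\ast)}_{=: D}.
\end{equation}

\noindent\textbf{Removing the Softmax.}
By Equation~\eqref{eq:key},
\begin{equation}
\label{eq:R}
\E_Z|R| \lesssim \beta r^2 + \beta^{-1 - \delta}.
\end{equation}

\noindent\textbf{Comparing the Weights.}
Let $f(X)$ be bounded and put $\nu := f\zeta_k^\ast$. By Equation~\eqref{eq:riesz}, score continuity and the Cauchy--Schwarz inequality,
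\[
\|\nu\|_{L^2}^2 = \E\big[f\,\E[\zeta_k^{\ast\top}\nu \mid X]\big] \leq \|f\|_{L^2}\cdot L\|\nu\|_{L^2},
\]
so $\|f\zeta_k^\ast\|_{L^2} \leq L\|f\|_{L^2}$. Take $f = \partial_k\smax^\beta(u) - \fraks_k$, square, and sum over $k$. Equation~\eqref{eq:weights} and $\kappa \leq N$ then give
\begin{equation}
\label{eq:alpha}
\|\alpha^\beta - \alpha^\ast\|_{L^2}^2 \leq 4L^2\,\E[\kappa^2] \leq 4NL^2\,\E[\kappa] \lesssim \beta^{-\delta}.
\end{equation}

\noindent\textbf{The Doubly Robust Term.}
Since $\fraks$ is a function of $X$, Equation~\eqref{eq:riesz} gives $\E_Z[\fraks^\top(v - u)] = \E_Z[\alpha^{\ast\top}h]$. The last term of $D$ has mean zero given $W$. Hence $\E_Z D = \E_Z[(\alpha^\ast - \wh\alpha)^\top h]$. Split $\alpha^\ast - \wh\alpha$ at $\alpha^\beta$ and apply the Cauchy--Schwarz inequality. With $q$ as in Equation~\eqref{eq:product}, Equation~\eqref{eq:alpha} and the AM--GM inequality give
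\begin{equation}
\label{eq:Dmean}
|\E_Z D| \leq q + \|\alpha^\beta - \alpha^\ast\|_{L^2}\,r \lesssim q + \beta^{-\delta/2}r \leq q + \beta r^2 + \beta^{-1 - \delta}.
\end{equation}
Bounding the three terms of $D$ in turn, with $\|\fraks\|_2 \leq 1$ and the boundedness condition, gives
\begin{equation}
\label{eq:Dnorm}
\|D\|_{L^2} \leq Lr + Gr + G\|\wh\alpha - \alpha^\ast\|_{L^2} \lesssim r + a + \beta^{-\delta/2}.
\end{equation}

\noindent\textbf{Concluding the Proof.}
The observations are i.i.d.\ given the estimates, so $\sqrt n(\P_n D - \E_Z D)$ has second moment at most $\|D\|_{L^2}^2$. Thus
\[
\sqrt n\,\E_Z|\P_n(R + D)| \leq \sqrt n\,\E_Z|R| + \sqrt n\,|\E_Z D| + \|D\|_{L^2}.
\]
Equations~\eqref{eq:R}, \eqref{eq:Dmean} and \eqref{eq:Dnorm} now yield Equation~\eqref{eq:finite} with $q \leq ar$ in place of $ar$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irregular}]
Let $B_n$ be the right-hand side of Equation~\eqref{eq:finite} at $\beta = \beta_n$, with $q$ in place of $ar$. The assumed rates make each of its terms $o_\P(1)$. For any $\epsilon > 0$, Markov's inequality conditional on the estimates gives
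\[
\P\big(\sqrt n\,|\wh V_n - \P_n\Psi^\ast| > \epsilon\big) \leq \E[\min\{1, B_n/\epsilon\}] \longrightarrow 0.
\]
This is the stated expansion. Normality follows from the central limit theorem for the i.i.d.\ variables $\Psi^\ast(Z_i)$, which have mean $V^\ast$, and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
By Appendix~\ref{app:treatment}, it suffices to treat the setting of Theorem~\ref{thm:irregular}. Let $\Sigma_n$ be the empirical variance of the $\Psi^\ast(Z_i)$, so that $\Sigma_n \to \Sigma^\ast$ in probability by the law of large numbers. Equation~\eqref{eq:decomp} and the triangle inequality for empirical standard deviations give
\[
\big|\wh\Sigma_n^{1/2} - \Sigma_n^{1/2}\big| \leq (\P_n R^2)^{1/2} + (\P_n D^2)^{1/2} \leq \sqrt n\,\P_n|R| + (\P_n D^2)^{1/2}.
\]
Given the estimates, the right-hand side has mean at most $\sqrt n\,\E_Z|R| + \|D\|_{L^2}$, which is $o_\P(1)$ by Equations~\eqref{eq:R} and \eqref{eq:Dnorm}. Markov's inequality, used as above, shows that $\wh\Sigma_n \to \Sigma^\ast$ in probability. Slutsky's lemma completes the proof.
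\end{proof}

\end{document}
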